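\documentclass[journal,onecolumn,12pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tq}{\tilde q}
\newcommand{\tR}{\tilde R}
\newcommand{\hR}{\hat R}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Cost of Score Mismatch and the Worst-Case Bias of Hard Clamping in Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete diffusion sampler is score-mismatched when its score does not belong to its target distribution. Huang, Liang, Liang, Shroff and Lai recently bounded the resulting KL error. For bounded mismatch, their bias grows with the product of the dimension and the vocabulary size. In this paper, we determine the cost of mismatch exactly. Let $B$ be the KL divergence between the target and training distributions, $\varepsilon$ the score estimation error, and $e^L$ the largest factor by which the score is underestimated. Up to vanishing initialization and discretization errors, $\tau$-leaping has KL error at most an explicit function $\Psi_L(B,\varepsilon)$, which is of order $B+\varepsilon+BL/\log(e+BL/\varepsilon)$ for $L\ge1$. Under the absorbing rate, no sampler of any kind can guarantee a smaller value in all dimensions. We then study Conditional SEDD under the uniform rate. For compatibility parameter $\gamma$, its worst-case bias is exactly $\log(1/\gamma)-1+\gamma$, whereas the previous bound grows with the dimension, the vocabulary size and the time horizon.
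\end{abstract}

\section{Introduction}

Discrete diffusion models generate token sequences by reversing a continuous-time Markov chain (CTMC) that gradually destroys the data \cite{austin,campbell,lou}. The reverse chain is driven by a learned score, and most of the convergence theory presumes that this score was learned for the distribution to be sampled. This is not so when a pretrained model is deployed on a shifted target, or when it is used for infilling without conditional training. The gap between the two scores is called \emph{score mismatch} \cite{liangcont}.

Huang et al.\ \cite{huang} gave the first analysis of this gap for discrete diffusion. Their main theorem bounds the KL error of absorbing-rate $\tau$-leaping by an oracle error plus a bias. The bias is an $\ell_1$ sum of relative score differences over all tokens, multiplied by $1+T+\log(M/\delta)$. Here $T$ is the horizon, $\delta$ is the early-stopping time, and $M$ bounds the estimated score and its reciprocal. For bounded mismatch, this is of order $dS$ up to logarithms, where $d$ is the sequence length and $S$ is the vocabulary size. No lower bound accompanies it. In the matched case, the linear dependence on $S$ and the assumption involving $M$ can both be removed \cite{dhw}. This leads to our first question.

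\emph{\textbf{Question 1:} What is the exact cost of score mismatch, and how does it interact with the score estimation error?}

The principal application in \cite{huang} is Conditional SEDD \cite{lou}, which holds the observed coordinates at their observed values throughout sampling. They show that this ``hard clamping'' causes no mismatch under the absorbing rate. Under the uniform rate, they bound its bias by $|\Omega|S^2(1/\gamma-\gamma)$ times factors that diverge as $T\to\infty$ or $\delta\to0$. Here $\Omega$ is the set of unobserved coordinates, and $\gamma$ is a lower bound on the likelihood of the observation. This leads to our second question.

\emph{\textbf{Question 2:} How large can the bias of hard clamping actually be?}

We answer each question with upper and lower bounds that agree, including the constants.

\subsection{Our Contributions}

\textbf{A Dimension-Free Mismatch Bound:} We bound the error of $\tau$-leaping by an explicit function $\Psi_L$ of the estimation error and an accumulated mismatch $B_N$ (Theorem~\ref{thm:main}). The bound implies the main theorem of \cite{huang}, and its bias can be smaller by an arbitrarily large factor. We also show that $B_N$ is at most the KL divergence between the target and training distributions, up to a factor tending to one as the step size vanishes (Theorem~\ref{thm:budget}). These results extend to the uniform rate and to uniformization.

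\textbf{Exact Minimax Optimality:} Under the absorbing rate, no sampler can guarantee an error below $\Psi_L$ uniformly in the dimension (Theorem~\ref{thm:lower}). In particular, under the assumptions of \cite{huang}, an error of order $\log M/\log\log M$ is unavoidable for any fixed positive mismatch and estimation error. Thus, unlike in the matched case, the score entropy alone does not control the error.

\textbf{The Worst-Case Bias of Conditional SEDD:} If the observation has probability $Z$, the uniform-rate bias is at most $\log(1/Z)-\gamma(1-Z)/Z$ (Theorem~\ref{thm:clamp}). This is finite even for $\gamma=0$, and it is best possible for every $(\gamma,Z)$ (Theorem~\ref{thm:clamplower}).

\subsection{Related Works}

\textbf{Score-Matched Discrete Diffusion:} Convergence of $\tau$-leaping was studied in \cite{campbell,ren,absorb,liangdisc}. Dmitriev, Huang and Wei \cite{dhw} obtained KL rates that are linear in $d$ and logarithmic in $S$ without bounded scores. Further refinements include \cite{dhw2,sharp,kan}. Our discretization argument uses the factorization-error viewpoint of \cite{licai,chencongli,lavenant}, together with monotonicity of the entropy dissipation in the spirit of \cite{dhw}. We include it to obtain a leading constant of one for ordinary $\tau$-leaping, and we claim no new matched rate.

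\textbf{Mismatch and Distribution Shift:} Relative entropy is an integral of mismatched estimation losses in Gaussian and Poisson channels \cite{verdu,atar}. The corresponding identity for CTMCs is used in \cite{foresti,blunda}, and it settles the case of exact scores and exact simulation. Theorem~\ref{thm:budget} is a finite-step version of that identity. For continuous diffusion, mismatch is analyzed in \cite{liangcont}, and minimax rates under Wasserstein shifts are given in \cite{luo}. Our treatment of the interaction with estimation error adapts Bennett's argument \cite{bennett}; see \cite{esposito} for a related use in divergence inequalities. To our knowledge, \cite{huang} contains the best previous bounds for the problems studied here.

\textbf{Zero-Shot Conditional Sampling:} Replacement-type samplers are known to be biased in continuous diffusion \cite{trippe}. Feynman--Kac formulas have been used to correct and to describe the bias of guided samplers \cite{skreta,porteous}. We use such a formula in the proof of Theorem~\ref{thm:clamplower}. The property of hard clamping behind our upper bound is that its score comes from an increasing family of measures.

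\section{Problem Setup}

We work in the setting of \cite{huang}, except that we index all rates by forward time.

\subsection{Discrete Diffusion Models}

\textbf{Forward process:} The state space is $[S]^d$. The coordinates of $X_t$ evolve independently with kernel $e^{-t}I+(1-e^{-t})\mathbf 1\nu^\top$. For the \emph{absorbing} rate, $\nu$ is the point mass at MASK, and clean states contain no MASK. For the \emph{uniform} rate, $\nu$ is uniform and all states are clean. Let $P_t$ be the semigroup and $Q$ its generator. Let $\mathcal N_i(x)$ be the set of states that differ from $x$ exactly in coordinate $i$. Then $Q(x',x)=\nu(x^i)$ for $x'\in\mathcal N_i(x)$.

If $w$ is a nonnegative measure and $u=wP_t$, the form of the kernel gives
\begin{equation}\label{eq:floor}
u(x)\ge(1-e^{-t})\,\nu(x^i)\,\bar u_i(x),\qquad \bar u_i(x):=u(x)+\sum_{x'\in\mathcal N_i(x)}u(x').
\end{equation}
Consequently, whenever $u(x)>0$,
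\begin{equation}\label{eq:exit}
\sum_{x'\in\mathcal N_i(x)}Q(x',x)\frac{u(x')}{u(x)}\le\frac1{1-e^{-t}}\le 1+\frac1t\le\frac{2}{\min\{1,t\}}.
\end{equation}

\textbf{Reverse process:} The target is a distribution $\tq_0$ on clean states. Its marginals are $\tq_t=\tq_0P_t$, and its score is $\tilde s_t(x',x)=\tq_t(x')/\tq_t(x)$. The learned score $\hat s_t$ approximates a \emph{reference score} $s_t$. For $x'\ne x$, put
\[
\tR_t(x,x')=Q(x',x)\tilde s_t(x',x),
\]
and define $R_t$ and $\hR_t$ in the same way from $s_t$ and $\hat s_t$. We assume that $R_t>0$ wherever $\tR_t>0$.

\textbf{Samplers:} Fix $0<\delta<1$ and $0<c\le1/4$. As in \cite{huang}, the grid is
\begin{equation}\label{eq:grid}
T=\tau_0>\dots>\tau_N=\delta,\qquad h_k:=\tau_k-\tau_{k+1}=c\min\{1,\tau_k\},
\end{equation}
so that $N=O((T+\log\delta^{-1})/c)$. Sampling starts from $p_0=UP_T$, where $U$ is uniform on clean states. For the absorbing rate, this is the surrogate initialization of \cite{absorb}. The output law is denoted by $p_{T-\delta}$.

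At step $k$ and state $x$, \emph{$\tau$-leaping} draws independent Poisson counts with means $h_k\hR_{\tau_k}(x,x')$ and applies the corresponding token changes. Any rule, such as clipping, may be used when a coordinate receives several events. \emph{Uniformization} simulates the chain with bounded rates $\hR_t$ exactly.

\subsection{Score Mismatch}

For $a,b\ge0$, let $D(a\|b)=a\log(a/b)-a+b$, with the usual conventions at zero. Let
\[
\varphi(z)=(1+z)\log(1+z)-z,\qquad \psi(z)=e^{-z}-1+z.
\]
For two families of rates $A$ and $A'$, their score entropy along the target process is
\[
\mathcal D_t(A\|A')=\E_{x\sim\tq_t}\sum_{x'\ne x}D\big(A_t(x,x')\,\|\,A'_t(x,x')\big).
\]

\begin{definition}[Accumulated Mismatch]
Let $\Delta_t=\tilde s_t/s_t-1$ be the score mismatch of \cite{huang}, with $\Delta_t=0$ where both scores vanish. We set
\[
J(t)=\mathcal D_t(\tR\|R)=\E_{x\sim\tq_t}\sum_{x'\ne x}R_t(x,x')\varphi(\Delta_t(x',x)),\qquad B_N=\sum_{k=0}^{N-1}h_kJ(\tau_k).
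\]
\end{definition}

The main example is the \emph{training score} $s_t(x',x)=q_t(x')/q_t(x)$, where $q_t=q_0P_t$ and the training distribution satisfies $\tq_0\ll q_0$. Under the absorbing rate, when $x'$ unmasks coordinate $i$ of $x$, it equals \cite{ou}
\begin{equation}\label{eq:absscore}
s_t(x',x)=\frac{q_0(x_0^i=x'^i\mid\text{the unmasked entries of }x)}{e^t-1}.
\end{equation}

\subsection{Conditional Sampling by Hard Clamping}\label{sec:setupclamp}

Split a sequence into an unobserved part $x$, indexed by $\Omega$, and an observed part, indexed by $\bar\Omega$. Given an observation $y$ of positive probability, the target is $\tq_0(x)=q_0(x\mid y)$ on $[S]^{\Omega}$. Conditional SEDD runs the sampler on $\Omega$ and evaluates the unconditional model with the observed part set to $y$. Its reference score is therefore
\begin{equation}\label{eq:hc}
s_t(x',x)=q_t(x',y)/q_t(x,y).
\end{equation}

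\section{Optimal Guarantees for General Score Mismatch}

We use two assumptions. The first is Assumption III.1 of \cite{huang}.

\begin{assumption}[Score Estimation Error]\label{as:err}
$\sum_{k=0}^{N-1}h_k\mathcal D_{\tau_k}(R\|\hR)\le\es$.
\end{assumption}

\begin{assumption}[Bounded Underestimation]\label{as:L}
For some $L>0$, we have $R_t(x,x')\le e^L\hR_t(x,x')$ whenever $\tq_t(x)>0$, at all times $t$ used by the sampler.
\end{assumption}

Assumption~\ref{as:L} is weaker than the condition $M^{-1}\le\hat s\le M$ of \cite{huang}. For the training score and for \eqref{eq:hc}, the lower bound $\hat s\ge M^{-1}$ alone implies it. By \eqref{eq:absscore} and \eqref{eq:exit}, one can take $L=\log(M/\delta)$ for the absorbing rate and $L=\log(2SM/\delta)$ for the uniform rate.

Our bounds are stated in terms of
\begin{equation}\label{eq:Psi}
\Psi_L(B,\varepsilon)=B+\varepsilon+\inf_{\theta>0}\frac1\theta\Big(B+\varepsilon\,\frac{\psi(-\theta L)}{\psi(L)}\Big).
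\end{equation}
This function is nondecreasing and positively homogeneous in $(B,\varepsilon)$, with $\Psi_L(B,0)=B$ and $\Psi_L(0,\varepsilon)=\varepsilon$. For $B,\varepsilon>0$, Appendix~\ref{app:Psi} shows that
\begin{equation}\label{eq:closed}
\Psi_L(B,\varepsilon)=B+\varepsilon+\frac{L\varepsilon}{\psi(L)}\,\varphi^{-1}\Big(\frac{B\psi(L)}{\varepsilon}\Big),
\end{equation}
where $\varphi^{-1}$ is the inverse on $[0,\infty)$. It also shows that, with universal constants,
\begin{equation}\label{eq:order}
\Psi_L(B,\varepsilon)\asymp B+\varepsilon+\frac{BL}{\log(e+BL/\varepsilon)}\qquad(L\ge1).
\end{equation}

\subsection{$\tau$-leaping with the Absorbing Rate}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:err} and~\ref{as:L}, \textbf{absorbing}-rate $\tau$-leaping on the grid \eqref{eq:grid} satisfies
\[
\KL(\tq_\delta\|p_{T-\delta})\le\mathcal E_0+(1+2c)\,\Psi_L(B_N,\es),
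\]
where $\mathcal E_0=de^{-T}\log S+cd(\log S+11)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, the bias in \cite[Theorem III.3]{huang} is
\[
\big(1+T+\log(M/\delta)\big)\,\Sigma_N,\qquad \Sigma_N=\sum_k\frac{h_k}{\tau_k}\,\E_{x\sim\tq_{\tau_k}}\sum_{x'\ne x}Q(x',x)|\Delta_{\tau_k}(x',x)|.
\]
Since $\varphi(z)\le z^2$, \eqref{eq:absscore} gives $s_t\varphi(\Delta_t)\le|\tilde s_t-s_t||\Delta_t|\le|\Delta_t|/t$. Hence $B_N\le\Sigma_N$. By \eqref{eq:order} with $L=\max\{1,\log(M/\delta)\}$, Theorem~\ref{thm:main} implies their bound, with oracle error $\mathcal E_0+\es$ and without the summand $T$.

The gain can be arbitrarily large. Take $S\ge3$, $T\ge1$ and $\delta\le1/2$. Consider product distributions in which each of $S-2$ rare tokens has training probability $\zeta$ and target probability $2\zeta$. Then $\Sigma_N\gtrsim dS$ for all small $\zeta$, while $B_N\to0$ as $\zeta\to0$.

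The next result bounds $B_N$ without any reference to the scores.

\begin{theorem}\label{thm:budget}
If $s_t$ is the training score, then under either rate,
\[
B_N\le(1+11cd)\,\KL(\tq_\delta\|q_\delta)\le(1+11cd)\,\KL(\tq_0\|q_0).
\]
\end{theorem}

The factor $1+11cd$ is close to one whenever $\mathcal E_0$ is small. Suppose, for instance, that $\tq_0/q_0$ lies between two positive constants, as in the target-shift example of \cite{huang}. If $C$ is the upper constant and $cd\le1$, then $B_N\le12\log C$. The bias in \cite[Corollary III.4]{huang} is $dS(1+T+\log(M/\delta))(T+\log\delta^{-1})$. Theorem~\ref{thm:budget} is proved in Appendix~\ref{app:budget}.

When the mismatch is bounded, Assumption~\ref{as:L} is not needed.

\begin{corollary}\label{cor:bounded}
Let $s_t$ be the training score and suppose that $|\Delta_t|\le\eta$. Under Assumption~\ref{as:err} alone, \textbf{absorbing}-rate $\tau$-leaping satisfies
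\[
\KL(\tq_\delta\|p_{T-\delta})\le\mathcal E_0+(1+2c)\Big(\sqrt{B_N}+\sqrt{(1+\eta)\es}\Big)^2,
\]
and $B_N\le\eta^2d$.
\end{corollary}

The proof is in Appendix~\ref{app:bounded}.

\subsection{A Matching Lower Bound for All Samplers}

\begin{theorem}\label{thm:lower}
Consider the \textbf{absorbing} rate with two clean tokens. Fix $\delta$ and $B,\varepsilon,L,\zeta>0$. There are a dimension $d$, one score estimate $\hat s$, and finitely many pairs $(q_0^{(j)},\tq_0^{(j)})$ of product distributions with full support on the clean states, such that:
\begin{enumerate}
\item On every grid ending at $\delta$, every pair satisfies Assumptions~\ref{as:err} and~\ref{as:L} with $\es=\varepsilon$. Moreover, $B_N\le B$ and $\KL(\tq^{(j)}_\delta\|q^{(j)}_\delta)\le B$.
\item Every distribution $p$ on the state space satisfies
\[
\max_j\KL(\tq^{(j)}_\delta\|p)\ge\Psi_L(B,\varepsilon)-\zeta.
\]
\end{enumerate}
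If $B,\varepsilon,\delta,T$ are fixed and Assumption~\ref{as:L} is replaced by $M^{-1}\le\hat s\le M$ on $[\delta,T]$, the same holds with the lower bound $(1-o(1))B\log M/\log\log M$ as $M\to\infty$.
\end{theorem}

A sampler that is given $\hat s$ and the numerical parameters has the same output law for all $j$, however much it computes. The pairs do not depend on $T$ or $c$. In the other direction, Theorems~\ref{thm:main} and~\ref{thm:budget} give the error $\Psi_L(B,\varepsilon)+o(1)$ in every dimension as $T\to\infty$ and $c\to0$. Hence \emph{$\Psi_L(B,\varepsilon)$ is exactly the best KL guarantee that holds in all dimensions, and $\tau$-leaping attains it in this limit}.

Two consequences follow. First, $\Psi_L(B,\varepsilon)\to\infty$ as $L\to\infty$ whenever $B,\varepsilon>0$, so Assumption~\ref{as:L} cannot be dropped in general. Second, for fixed $B$ and $L$, the excess $\Psi_L(B,\varepsilon)-B$ is asymptotic to $BL/\log(1/\varepsilon)$ as $\varepsilon\to0$. Under mismatch, the worst-case effect of estimation error therefore decays only logarithmically. The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}.

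\subsection{Extensions to the Uniform Rate and to Uniformization}

\begin{corollary}\label{cor:uni}
Under the \textbf{uniform} rate, Theorem~\ref{thm:main} holds with $\mathcal E_0$ replaced by $\mathcal E_0^{\mathrm{uni}}=de^{-T}\log S+cd(\log S+11T)$.
\end{corollary}

\begin{corollary}\label{cor:exact}
Suppose that Assumption~\ref{as:L} holds on $[\delta,T]$ and that $\int_\delta^T\mathcal D_t(R\|\hR)\,dt\le\es'$. Under either rate, uniformization satisfies
\[
\KL(\tq_\delta\|p_{T-\delta})\le de^{-T}\log S+\Psi_L\Big(\int_\delta^TJ(t)\,dt,\ \es'\Big).
\]
For the training score, $\int_\delta^TJ(t)\,dt\le\KL(\tq_\delta\|q_\delta)$.
\end{corollary}

In particular, the additional factor $S$ in the uniform-rate bias of \cite[Corollary III.5]{huang} is not needed. Both corollaries are proved in Appendix~\ref{app:main}.

\section{Optimal Guarantees for Conditional SEDD}

We now take the uniform rate and the setting of Section~\ref{sec:setupclamp}, so the dimension is $d=|\Omega|$. Let
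\[
Z=q_0(x_0^{\bar\Omega}=y),
\]
and let $\gamma\ge0$ satisfy $q_0(y\mid x)\ge\gamma$ on the support of the marginal $q_0^\Omega$. Then $\gamma\le Z$. The analysis in \cite{huang} requires $\gamma>0$; we allow $\gamma=0$. Define
\[
\Phi(\gamma,Z)=\log\frac1Z-\frac{\gamma(1-Z)}Z .
\]
Since $\Phi$ decreases in $Z$ on $[\gamma,1]$,
\[
\Phi(\gamma,Z)\le\min\Big\{\log\frac1Z,\ \log\frac1\gamma-1+\gamma\Big\}.
\]

\subsection{Upper Bound}

\begin{theorem}\label{thm:clamp}
Under Assumptions~\ref{as:err} and~\ref{as:L} for the reference score \eqref{eq:hc}, \textbf{uniform}-rate Conditional SEDD with $\tau$-leaping satisfies
\[
\KL(\tq_\delta\|p_{T-\delta})\le\mathcal E_0^{\mathrm{uni}}+(1+2c)\,\Psi_L\big((1+11c|\Omega|)\Phi(\gamma,Z),\ \es\big).
\]
With exact unconditional scores and uniformization, the error is at most $|\Omega|e^{-T}\log S+\Phi(\gamma,Z)$.
\end{theorem}

Unlike the bias in \cite[Theorem IV.3]{huang}, $\Phi$ does not depend on $|\Omega|$, $S$, $T$ or $\delta$. It is at most logarithmic in $1/\gamma$, and it is $O((1-\gamma)^2)$ as $\gamma\to1$. The proof is in Appendix~\ref{app:clamp}.

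\subsection{Lower Bound}

\begin{theorem}\label{thm:clamplower}
Let $S=2$, $0<\gamma\le Z<1$ and $\zeta>0$. There are index sets $\Omega,\bar\Omega$, a fully supported $q_0$, and an observation $y$ of probability $Z$ with $q_0(y\mid x)\ge\gamma$ for all $x$, such that \textbf{uniform}-rate Conditional SEDD with exact unconditional scores and uniformization satisfies
\[
\liminf_{T\to\infty,\ \delta\to0}\KL(\tq_\delta\|p_{T-\delta})\ge\Phi(\gamma,Z)-\zeta .
\]
\end{theorem}

Thus the supremum of the bias over all instances is exactly $\Phi(\gamma,Z)$. The case $\gamma=0$ follows by letting $\gamma\downarrow0$. When only $\gamma>0$ is prescribed, the supremum is $\log(1/\gamma)-1+\gamma$, and it corresponds to $Z=\gamma$. In that case, the observed event is independent of the unobserved part. Hard clamping therefore approaches its worst case on instances where sampling unconditionally and discarding the observed coordinates would be exact. The proof is in Appendix~\ref{app:clamplower}.

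\section{Conclusion}

We have determined the minimax cost of score mismatch for absorbing-rate diffusion, and the worst-case bias of hard clamping for uniform-rate diffusion. Both are given by explicit formulas that involve neither the dimension nor the vocabulary size. The lower bounds are suprema over the dimension. We do not claim that the discretization terms are optimal. Whether $\Psi_L$ is also optimal under the uniform rate when $\varepsilon>0$ remains open.

\appendices

\section{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:uni} and~\ref{cor:exact}}\label{app:main}

The first lemma reduces the sampling error to the score entropy between the target and estimated rates. It needs neither assumption.

\begin{lemma}\label{lem:leap}
Absorbing-rate $\tau$-leaping satisfies
\[
\KL(\tq_\delta\|p_{T-\delta})\le\mathcal E_0+(1+2c)\sum_kh_k\mathcal D_{\tau_k}(\tR\|\hR).
\]
Under the uniform rate, the same holds with $\mathcal E_0^{\mathrm{uni}}$.
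\end{lemma}
\begin{proof}
See Appendix~\ref{app:leap}.
\end{proof}

We repeatedly use the Fenchel--Young inequality
\begin{equation}\label{eq:young}
(a-b)z\le D(a\|b)+b\,\psi(-z)\qquad(a,b\ge0,\ z\in\mathbb R),
\end{equation}
which is an equality when $e^z=a/b$.

Fix $t,x,x'$ and drop them from the notation. If $R>0$, put $\ell=\log(R/\hR)\le L$. Then $D(R\|\hR)=R\psi(\ell)$ and
\begin{equation}\label{eq:three}
D(\tR\|\hR)=D(\tR\|R)+D(R\|\hR)+(\tR-R)\ell .
\end{equation}
The function $\psi(z)/z^2=\int_0^1(1-v)e^{-vz}dv$ is positive and decreasing on $\mathbb R$. Hence, for $\theta>0$, the ratio $\psi(-\theta\ell)/\psi(\ell)$ is increasing in $\ell$. Applying \eqref{eq:young} with $z=\theta\ell$ gives
\[
\theta(\tR-R)\ell\le D(\tR\|R)+\frac{\psi(-\theta L)}{\psi(L)}D(R\|\hR).
\]
Therefore
\begin{equation}\label{eq:triangle}
D(\tR\|\hR)\le\Big(1+\frac1\theta\Big)D(\tR\|R)+\Big(1+\frac{\psi(-\theta L)}{\theta\psi(L)}\Big)D(R\|\hR).
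\end{equation}
This also holds when $R=0$, since then $\tR=0$. We sum over $x'$, average over $x$, sum over the grid, and take the infimum over $\theta$. This yields
\[
\sum_kh_k\mathcal D_{\tau_k}(\tR\|\hR)\le\Psi_L(B_N,\es).
\]
Together with Lemma~\ref{lem:leap}, this proves Theorem~\ref{thm:main} and Corollary~\ref{cor:uni}.

For uniformization, we use the standard comparison bound for two finite-state CTMCs (see \cite{ren} and \cite[Theorem 1]{liangdisc}):
\[
\KL(\tq_\delta\|p_{T-\delta})\le\KL(\tq_T\|p_0)+\int_\delta^T\mathcal D_t(\tR\|\hR)\,dt.
\]
Convexity of KL, applied first to $\tq_0$ and then in each coordinate, gives
\begin{equation}\label{eq:init}
\KL(\tq_T\|p_0)\le\max_{x\text{ clean}}\KL(P_T(x,\cdot)\|UP_T)\le de^{-T}\log S.
\end{equation}
Integrating \eqref{eq:triangle} now proves the first claim of Corollary~\ref{cor:exact}. Its second claim is proved in the next appendix. \qed

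\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

We prove a more general statement, which also applies to hard clamping. For a nonnegative measure $u$, write $\KL(\mu\|u)=\sum_x\mu(x)\log(\mu(x)/u(x))$.

\begin{lemma}\label{lem:diss}
Let $w_t$ be nonnegative measures on clean states, continuous in $t$, with $\tq_0\ll w_t$. Let $u_t=w_tP_t$ and $s_t(x',x)=u_t(x')/u_t(x)$. Put
\[
\Gamma(t,h)=\KL(\tq_t\|u_t)-\KL(\tq_tP_h\|u_tP_h).
\]
Suppose that $F\ge0$ satisfies $F(t)-F(t+h)\ge\Gamma(t,h)$ for all $t,h>0$. Then
\[
B_N\le(1+11cd)F(\delta)\qquad\text{and}\qquad\int_\delta^TJ(t)\,dt\le F(\delta).
\]
\end{lemma}

Theorem~\ref{thm:budget} and the second claim of Corollary~\ref{cor:exact} follow by taking $w_t=q_0$ and $F(t)=\KL(\tq_t\|q_t)$.

\begin{proof}
By data processing, $\Gamma(t,h)$ is nonnegative and nondecreasing in $h$.

\emph{Step 1: a lower bound on $\Gamma$.} Fix $t,h$. Put $u=u_t$, $f=\tq_t/u$ and $g=(\tq_tP_h)/(uP_h)$. Expanding $D$ gives
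\[
\Gamma(t,h)=\sum_x\sum_{x'}u(x')P_h(x',x)\,D(f(x')\|g(x)).
\]
All terms are nonnegative. We keep those with $\tq_t(x)>0$ in which $x'$ equals $x$ or is a neighbor of $x$.

For a neighbor, $P_h(x',x)=\vartheta\,Q(x',x)P_h(x,x)$. Here $\vartheta=1-e^{-h}$ for the absorbing rate, and $\vartheta=(1-e^{-h})/(e^{-h}+(1-e^{-h})/S)$ for the uniform rate. In both cases $\vartheta\ge1-e^{-h}$ and $P_h(x,x)\ge e^{-dh}$.

For fixed $x$, set $z=g(x)/f(x)$ and
\[
\tilde A=\vartheta\sum_{x'\ne x}\tR_t(x,x'),\quad A=\vartheta\sum_{x'\ne x}R_t(x,x'),\quad j=\vartheta\sum_{x'\ne x}D(\tR_t(x,x')\|R_t(x,x')).
\]
By homogeneity of $D$, the retained terms for this $x$ sum to $\tq_t(x)P_h(x,x)$ times
\begin{align*}
D(1\|z)+\vartheta\sum_{x'\ne x}D(\tR_t\|zR_t)&=j-(1+\tilde A)\log z+(1+A)(z-1)\\
&\ge j-D(1+\tilde A\|1+A),
\end{align*}
where we used \eqref{eq:young}. By \eqref{eq:exit}, both $A$ and $\tilde A$ are at most $A_*=2\vartheta d/\min\{1,t\}$. Hence
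\[
D(1+\tilde A\|1+A)=\int_A^{\tilde A}\frac{\tilde A-v}{1+v}\,dv\le\frac{A_*}{1+A_*}\int_A^{\tilde A}\frac{\tilde A-v}{v}\,dv=\frac{A_*}{1+A_*}D(\tilde A\|A).
\]
The log-sum inequality gives $D(\tilde A\|A)\le j$. Summing over $x$, we obtain $\Gamma(t,h)\ge e^{-dh}\vartheta J(t)/(1+A_*)$.

\emph{Step 2: one interval.} Write $h=c'\min\{1,t\}$. Since $h/\vartheta\le1+h$, Step 1 gives
\[
hJ(t)\le e^{c'd}(1+3c'd)\,\Gamma(t,h).
\]
If $c'd\le1$, the prefactor is at most $1+10c'd$, by convexity and $4e<11$. If $c'd>1$, apply this bound to the shorter step $h/(c'd)$ and use the monotonicity of $\Gamma$. This gives $hJ(t)\le11c'd\,\Gamma(t,h)$. In both cases,
\begin{equation}\label{eq:onestep}
hJ(t)\le(1+11c'd)\big(F(t)-F(t+h)\big).
\end{equation}

\emph{Step 3: summation.} Since $h_k\le h_{k-1}$, the intervals $(\tau_k,\tau_k+h_k)$ are disjoint subsets of $[\delta,\infty)$. The function $F$ is nonnegative and nonincreasing, so summing \eqref{eq:onestep} proves the first claim. For the second, sum \eqref{eq:onestep} over an equally spaced grid on $[\delta,T]$ and let the mesh tend to zero. The function $J$ is continuous on this interval.
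\end{proof}

\section{Proof of Corollary~\ref{cor:bounded}}\label{app:bounded}

Since $\es<\infty$, we have $\hR>0$ wherever $R>0$, so \eqref{eq:three} applies. We use the inequality $|\ell|\le\sqrt{2\psi(\ell)}+\psi(\ell)$, which also appears in \cite{huang}. For $\ell\le0$, it follows from $\psi(\ell)\ge\ell^2/2$. For $\ell>0$, it follows from $\ell=\psi(\ell)+1-e^{-\ell}$ and $\psi(\ell)\ge(1-e^{-\ell})^2/2$.

On $(-1,\eta]$ we have $\varphi''\ge1/(1+\eta)$, so $\Delta^2\le2(1+\eta)\varphi(\Delta)$. Thus
\[
(\tR-R)\ell\le R|\Delta||\ell|\le2\sqrt{(1+\eta)D(\tR\|R)D(R\|\hR)}+\eta D(R\|\hR).
\]
We insert this into \eqref{eq:three}, sum, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:leap}. This proves the KL bound.

By \eqref{eq:absscore}, each masked coordinate has total reference rate $1/(e^t-1)$. Each coordinate is masked with probability $1-e^{-t}$. Since $\varphi(\Delta)\le\eta^2$, we get $J(t)\le\eta^2de^{-t}$. Finally,
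\begin{equation}\label{eq:riemann}
\sum_kh_ke^{-\tau_k}\le\int_\delta^Te^{-t}dt\le e^{-\delta},
\end{equation}
so $B_N\le\eta^2d$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: one block.} Fix $\lambda\in(0,1)$ and let $\alpha=e^{-\delta}$. Put $b=\lambda\varepsilon/\psi(L)$ and $\hat b=be^{-L}$, and let $a>b$ solve $D(a\|b)=\lambda B$. By Appendix~\ref{app:Psi} and homogeneity,
\[
D(b\|\hat b)=\lambda\varepsilon,\qquad D(a\|\hat b)=\lambda\Psi_L(B,\varepsilon).
\]
Choose an integer $n>a/\alpha$ with
\begin{equation}\label{eq:n}
a^2/(\alpha n-a)\le(1-\lambda)\min\{B,\varepsilon\}.
\end{equation}
For $v\in\{a,b,\hat b\}$, let $\mu_v=\mathrm{Bernoulli}(v/(\alpha n))^{\otimes n}$. At time $\delta$, each coordinate is unmasked with probability $\alpha$. Therefore
\[
\kappa(v,v'):=\KL(\mu_vP_\delta\|\mu_{v'}P_\delta)=\alpha\KL(\mu_v\|\mu_{v'})=D(v\|v')+D(\alpha n-v\|\alpha n-v').
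\]
The last term lies between $0$ and $a^2/(\alpha n-a)$. Hence
\[
\kappa(a,b)\le B,\qquad\kappa(b,\hat b)\le\varepsilon,\qquad\kappa(a,\hat b)\ge\lambda\Psi_L(B,\varepsilon).
\]

\emph{Step 2: the instances.} Take $K$ independent blocks, so that $d=Kn$. Let $\hat q_0=\mu_{\hat b}^{\otimes K}$, and let $\hat s$ be the exact score of $\hat q_t=\hat q_0P_t$. For $1\le j\le K$, replace the law of block $j$ by $\mu_b$ to obtain $q_0^{(j)}$, and by $\mu_a$ to obtain $\tq_0^{(j)}$.

By \eqref{eq:absscore}, $R_t\le(b/\hat b)\hR_t=e^L\hR_t$, and
\[
J(t)=e^{-t}\kappa(a,b)/\alpha,\qquad\mathcal D_t(R\|\hR)=e^{-t}\kappa(b,\hat b)/\alpha.
\]
Also, $\KL(\tq_\delta^{(j)}\|q_\delta^{(j)})=\kappa(a,b)$. Together with \eqref{eq:riemann}, this proves the first property.

\emph{Step 3: an arbitrary output.} Let $\bar q=K^{-1}\sum_j\tq^{(j)}_\delta$. For every $p$,
\[
\frac1K\sum_j\KL(\tq^{(j)}_\delta\|p)=\frac1K\sum_j\KL(\tq^{(j)}_\delta\|\bar q)+\KL(\bar q\|p).
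\]
Comparing this identity for $p$ and for $\hat q_\delta$ gives
\[
\max_j\KL(\tq^{(j)}_\delta\|p)\ge\kappa(a,\hat b)-\KL(\bar q\|\hat q_\delta).
\]
Under $\hat q_\delta$, the likelihood ratios $\tq^{(j)}_\delta/\hat q_\delta$ are independent and have mean one. Hence
\[
\KL(\bar q\|\hat q_\delta)\le\chi^2(\bar q\|\hat q_\delta)=K^{-1}\chi^2(\mu_aP_\delta\|\mu_{\hat b}P_\delta).
\]
Taking $\lambda$ close to one and then $K$ large proves the second property.

\emph{Step 4: bounded estimates.} Fix $\lambda$ and take $L=\log M-2\log\log M$. As $M\to\infty$, we have $b\sim\lambda\varepsilon/L$ and $a\sim\lambda B/\log L$. Thus \eqref{eq:n} holds with $n=1$ for large $M$.

On transitions with $Q(x',x)>0$, the values of $\hat s$ then lie in $[\hat be^{-T},1/\delta]$, whatever the value of $K$. Other values of $\hat s$ do not enter the rates and may be set to one. Since $\hat b\sim\lambda\varepsilon(\log M)/M$, all these values lie in $[M^{-1},M]$ for large $M$. Finally, $D(a\|\hat b)\sim aL\sim\lambda B\log M/\log\log M$, and $\lambda<1$ was arbitrary. \qed

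\section{Proof of Theorem~\ref{thm:clamp}}\label{app:clamp}

The ratio of an off-diagonal entry to a diagonal entry of the one-token kernel is
\[
\rho_t=\frac{1-e^{-t}}{1+(S-1)e^{-t}},
\]
which increases from $0$ to $1$. Let $d_H$ denote the Hamming distance, and let $0^0=1$. Define
\begin{equation}\label{eq:w}
w_t(x)=\sum_{z\in[S]^{\bar\Omega}}\rho_t^{\,d_H(z,y)}q_0(x,z),\qquad u_t=w_tP_t,
\end{equation}
where $P_t$ acts on $\Omega$. The function $q_t(\cdot,y)$ is a constant multiple of $u_t$. Hence \eqref{eq:hc} is the score of $u_t$.

The measures $w_t$ increase from $w_0=Z\tq_0$ to $q_0^\Omega$. Let $Z_t\in[Z,1]$ be the total mass of $w_t$. Since $w_0\ge\gamma q_0^\Omega\ge\gamma w_t$, we have
\begin{equation}\label{eq:dom}
\tq_t\ge(\gamma/Z)\,u_t.
\end{equation}
Set
\[
F(t)=\KL(\tq_t\|u_t)-\frac\gamma Z(1-Z_t).
\]
Then $F(0)=\Phi(\gamma,Z)$. Since $\gamma\le Z$, we also have $F(t)\ge-\log Z_t-(1-Z_t)\ge0$.

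For $t\ge0$ and $h>0$, let $v=u_tP_h=w_tP_{t+h}$, so that $v\le u_{t+h}$. Then
\begin{align*}
F(t)-F(t+h)-\Gamma(t,h)&=\sum_x\tq_{t+h}(x)\log\frac{u_{t+h}(x)}{v(x)}-\frac\gamma Z(Z_{t+h}-Z_t)\\
&\ge\sum_x\Big(\frac{\tq_{t+h}(x)}{u_{t+h}(x)}-\frac\gamma Z\Big)\big(u_{t+h}(x)-v(x)\big)\ge0.
\end{align*}
The first inequality uses $\log z\ge1-1/z$, and the second uses \eqref{eq:dom}.

Thus $F(\delta)\le F(0)$, and Lemma~\ref{lem:diss} gives
\[
B_N\le(1+11c|\Omega|)\Phi(\gamma,Z),\qquad\int_\delta^TJ(t)\,dt\le\Phi(\gamma,Z).
\]
Corollaries~\ref{cor:uni} and~\ref{cor:exact} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:clamplower}}\label{app:clamplower}

We construct an instance in which the sampler decides a sequence of hidden bits at well-separated noise levels, and clamping tilts each decision. We derive pointwise lower bounds on the output law. In the limit these bounds sum to one, and so they determine it.

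\emph{Step 1: a lower bound on the output law.} This step applies to any instance. With the notation \eqref{eq:w}, put
\[
V_t=\frac{(\partial_tw_t)P_t}{u_t}\ge0,\qquad\text{so that}\qquad\partial_tu_t=u_tQ+V_tu_t.
\]
Write the law of the sampler at forward time $t$ as $p_{T-t}=u_tf_t$. The function $f_t$ is positive on $[\delta,T]$. The Kolmogorov equation for the rates $R_t$ reads
\[
-\partial_t(u_tf_t)=u_t\,(Qf_t)-f_t\,(u_tQ).
\]
Hence $\partial_tf_t=-Qf_t-V_tf_t$.

Let $\E_x$ refer to the forward chain started at $X_0=x$, where $w_0(x)>0$. The inequality $\log z\le z-1$ gives $Q\log f_t\le(Qf_t)/f_t$. Therefore
\[
\frac{d}{dt}\E_x\log f_t(X_t)\le-\E_xV_t(X_t).
\]
Integrating over $[\delta,T]$ yields
\[
\E_x\log p_{T-\delta}(X_\delta)\ge\E_x\log u_\delta(X_\delta)+\E_x\log f_T(X_T)+\int_\delta^T\E_xV_t(X_t)\,dt.
\]
The left side is at most $P_\delta(x,x)\log p_{T-\delta}(x)$. Since $u_\delta\ge w_0(x)P_\delta(x,\cdot)$, the first term on the right is at least $\log w_0(x)-o(1)$ as $\delta\to0$. As $T\to\infty$, $u_T$ tends to the uniform law $p_0$, so $f_T\to1$. Thus every limit point $p^*$ of $p_{T-\delta}$, as $T\to\infty$ and $\delta\to0$, satisfies
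\begin{equation}\label{eq:FK}
p^*(x)\ge\underline p(x):=w_0(x)\exp\int_0^\infty\E_xV_t(X_t)\,dt.
\end{equation}

\emph{Step 2: the instance.} Fix an integer $n\ge1$ and $r\in(0,1)$. Let $\omega_0,\dots,\omega_{n+1}$ be independent bits with law $\mathbb P$ and $\mathbb P(\omega_j=1)=r_j$, where
\[
r_0=\frac{Z-\gamma}{1-\gamma},\qquad r_1=\dots=r_n=r,\qquad r_{n+1}=1.
\]
Let $G=\min\{j:\omega_j=1\}$. Below, $\omega$ ranges over outcomes of positive probability. For an integer $K\ge2$, set
\[
n_i=K^{2(n-i)+1}\quad(0\le i\le n),\qquad m_0=0,\qquad m_j=K^{n+1-j}\quad(1\le j\le n+1).
\]
The unobserved part $x_\omega$ consists of blocks $i=0,\dots,n$, where block $i$ repeats $\omega_i$ exactly $n_i$ times. The observed part has $m_1$ coordinates, and $y$ is the zero vector. Given $\omega$, the observed part equals $y$ with probability $\gamma$. Otherwise, it has ones in exactly its first $m_G$ coordinates.

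Thus $\ell(\omega):=q_0(y\mid x_\omega)$ equals $1$ if $G=0$, and equals $\gamma$ otherwise. The observation has probability $r_0+(1-r_0)\gamma=Z$. Let $\pi_t(j\mid x)$ be the posterior probability of $G=j$ under the prior $\mathbb P$, given that the noised unobserved part equals $x$. Then
\begin{equation}\label{eq:V}
V_t(x)=\frac{(1-\gamma)\sum_{j\ge1}\pi_t(j\mid x)\,\partial_t(\rho_t^{m_j})}{\gamma+(1-\gamma)\sum_{i\ge0}\pi_t(i\mid x)\,\rho_t^{m_i}}.
\end{equation}

\emph{Step 3: the limit $K\to\infty$.} Fix $\omega$ and $1\le j\le G(\omega)$, and start the forward chain at $x_\omega$. In the time integral of the $j$-th summand of \eqref{eq:V}, substitute $v=\rho_t^{m_j}\in(0,1)$. For fixed $v$, since $S=2$,
\[
\log\frac1{\rho_t}=\frac{\log(1/v)}{m_j},\qquad e^{-t}=\tanh\frac{\log(1/v)}{2m_j}\asymp\frac1{m_j},
\]
with constants depending only on $v$.

Consider the log-likelihood ratio of the noised block $i$ in favor of the true value of $\omega_i$. It is a sum of $n_i$ independent variables $\pm\log(1/\rho_t)$, each with mean $e^{-t}\log(1/\rho_t)$. Its mean has order $n_i/m_j^2=K^{2(j-i)-1}$, and its variance has at most this order. By Chebyshev's inequality, it tends in probability to $+\infty$ if $i<j$, and to $0$ if $i\ge j$.

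The bits are independent under the posterior, and $\omega_i=0$ for $i<j$. Hence, in probability,
\[
\sum_{i<j}\pi_t(i\mid X_t)\to0,\qquad\pi_t(j\mid X_t)\to r_j,\qquad\sum_{i>j}\pi_t(i\mid X_t)\to1-r_j.
\]
Moreover, $\rho_t^{m_i}=v^{m_i/m_j}\to1$ for $i>j$. Put $\xi_j=(1-\gamma)r_j$. After the substitution, the integrand is at most $1/\gamma$. By dominated convergence, the $j$-th summand contributes in the limit
\[
\int_0^1\frac{\xi_j\,dv}{1-\xi_j+\xi_jv}=-\log(1-\xi_j)
\]
to the integral in \eqref{eq:FK}. The summands with $j>G(\omega)$ are nonnegative. Therefore
\begin{equation}\label{eq:limit}
\liminf_{K\to\infty}\underline p(x_\omega)\ge\mathbb P'(\omega):=\mathbb P(\omega)\,\ell(\omega)\prod_{j=1}^{G(\omega)}\frac1{1-\xi_j}.
\end{equation}

The measure $\mathbb P'$ has total mass one. To see this, let $r_j'=\gamma r_j/(1-\xi_j)$ for $j\ge1$. Then $1-r_j'=(1-r_j)/(1-\xi_j)$ and $r'_{n+1}=1$. We have $\mathbb P'(G=0)=r_0$ and
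\[
\mathbb P'(G=g)=(1-r_0)\,r_g'\prod_{1\le j<g}(1-r_j')\qquad(1\le g\le n+1),
\]
and these numbers sum to one.

\emph{Step 4: full support.} Let $\mu$ be a fully supported law on the observed part with $\mu(y)=Z$. Replace $q_0$ by $(1-\iota)q_0+\iota\,(U\otimes\mu)$. The observation still has probability $Z$, and $q_0(y\mid x)\ge\gamma$ for all $x$.

For fixed $K$, $t>0$ and $x$, the quantities $V_t(x)$ and $w_0(x)$ are continuous at $\iota=0$. By Fatou's lemma, we can choose $0<\iota\le1/K$ so that each of the finitely many values $\underline p(x_\omega)$ decreases by at most $1/K$. Then \eqref{eq:limit} remains valid. The target satisfies $\tq_0(x_\omega)\to\tilde{\mathbb P}(\omega):=\mathbb P(\omega)\ell(\omega)/Z$ as $K\to\infty$.

\emph{Step 5: the bias.} For each $K$, choose a sequence $(T,\delta)$ that attains the lower limit in the theorem and along which $p_{T-\delta}$ converges to some $p_K^*$. By lower semicontinuity, that lower limit is at least
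\[
\KL(\tq_0\|p_K^*)\ge\sum_\omega D\big(\tq_0(x_\omega)\,\|\,p_K^*(x_\omega)\big).
\]
Since $\mathbb P'$ has mass one, \eqref{eq:FK} and \eqref{eq:limit} force $p_K^*(x_\omega)\to\mathbb P'(\omega)$ for every $\omega$. The right side therefore tends to
\[
\KL(\tilde{\mathbb P}\|\mathbb P')=\log\frac1Z+\frac{\gamma(1-r_0)}Z\sum_{j=1}^{n+1}(1-r)^{j-1}\log(1-\xi_j).
\]
As $n\to\infty$, the sum tends to $r^{-1}\log(1-(1-\gamma)r)$. As $r\to0$, this tends to $-(1-\gamma)$. Since $(1-r_0)(1-\gamma)=1-Z$, the limiting value is $\Phi(\gamma,Z)$. It suffices to choose $r$ small, then $n$ large, and then $K$ large. \qed

\section{Proofs of Supporting Results}

\subsection{Proof of \eqref{eq:closed} and \eqref{eq:order}}\label{app:Psi}

Let $b=\varepsilon/\psi(L)$, and let $a>b$ solve $D(a\|b)=B$. Equivalently, $a-b=b\,\varphi^{-1}(B/b)$. By \eqref{eq:young} with $z=\theta L$, the expression under the infimum in \eqref{eq:Psi} is at least $L(a-b)$. Equality holds when $e^{\theta L}=a/b$. This proves \eqref{eq:closed}.

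Since $D(b\|be^{-L})=b\psi(L)=\varepsilon$, the identity \eqref{eq:three} also gives
\[
\Psi_L(B,\varepsilon)=D(a\|be^{-L}).
\]
Finally, $1/e\le\psi(L)/L\le1$ for $L\ge1$, and $1+\varphi^{-1}(z)\asymp1+z/\log(e+z)$ for $z\ge0$. These two facts turn \eqref{eq:closed} into \eqref{eq:order}. \qed

\subsection{Proof of Lemma~\ref{lem:leap}}\label{app:leap}

Let $X_t$ be the forward chain started from $\tq_0$. Fix a step $k$, and write $\tau=\tau_k$, $h=h_k$ and $\sigma=\tau-h$. Let $W(x,\cdot)$ be the law of $X_\sigma$ given $X_\tau=x$, with coordinate marginals $W^i(x,\cdot)$. Let $\hat W$ be the $\tau$-leaping kernel. The factorization error is
\[
\mathcal C_k=\E_{x\sim\tq_\tau}\KL\Big(W(x,\cdot)\,\Big\|\,\bigotimes_iW^i(x,\cdot)\Big).
\]

\emph{Step 1: the marginal jump probabilities.} For $x'\in\mathcal N_i(x)$, put $\pi(x,x')=W^i(x,x'^i)$. Let $v$ be the law of $(X_\sigma^i,X_\tau^{-i})$, and let $u=\tq_\tau$. Then
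\[
\pi(x,x')=\frac{v(x')(1-e^{-h})\nu(x^i)}{u(x)},\qquad u(x')=e^{-h}v(x')+(1-e^{-h})\nu(x'^i)\bar u_i(x').
\]
By \eqref{eq:floor}, the last summand is at most $u(x')h/(1-e^{-\tau})\le2c\,u(x')$. Since $h\le e^h-1\le(1+c)h$, it follows that
\begin{equation}\label{eq:pi}
\pi(x,x')=\kappa\,h\tR_\tau(x,x')\quad\text{for some }\kappa=\kappa(x,x')\in[1-2c,1+c].
\end{equation}
Let $\beta_i(x)=\sum_{x'\in\mathcal N_i(x)}\pi(x,x')$. By \eqref{eq:exit}, $\beta_i\le2c(1+c)\le3c$.

\emph{Step 2: one step of the sampler.} Let $\lambda_i=\sum_{x'\in\mathcal N_i(x)}\hR_\tau(x,x')$. Consider only outcomes with at most one Poisson event per coordinate. They show that $\hat W(x,\cdot)$ dominates a product measure. Its $i$-th factor gives mass $e^{-h\lambda_i}$ to $x^i$, and mass $h\hR_\tau(x,x')e^{-h\lambda_i}$ to $x'^i$. Hence
\[
\E\,\KL(W\|\hat W)\le\mathcal C_k+\E\sum_i\big[(1-\beta_i)\log(1-\beta_i)+\beta_i\big]+\E\sum_i\sum_{x'\in\mathcal N_i(x)}D(\pi\|h\hR_\tau).
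\]
The bracket is at most $\beta_i^2\le3c\beta_i$. For the last term, we use the identity
\[
D(\kappa a\|b)=\kappa D(a\|b)+\kappa a\log\kappa+(1-\kappa)b.
\]
By \eqref{eq:young} with $z=-\log2$, we have $b\le2a+2D(a\|b)$. Treating $\kappa\ge1$ and $\kappa<1$ separately gives
\[
D(\kappa a\|b)\le(1+2c)D(a\|b)+4ca\qquad(1-2c\le\kappa\le1+c).
\]
We apply this with $a=h\tR_\tau$, which is at most $2\pi$ by \eqref{eq:pi}. This yields
\begin{equation}\label{eq:step}
\E\,\KL(W\|\hat W)\le\mathcal C_k+(1+2c)h\,\mathcal D_\tau(\tR\|\hR)+11c\sum_i\Pr(X_\sigma^i\ne X_\tau^i).
\end{equation}
Summed over $k$ and $i$, these probabilities total at most the expected number of forward jumps. That number is at most $d$ for the absorbing rate, and at most $dT$ for the uniform rate.

\emph{Step 3: the factorization error of one step.} Let $\mathcal K(t)=\KL(\tq_t\|UP_t)$ and $I=-\mathcal K'\ge0$. Let $\mathcal K_i(t)$ be the KL divergence between the laws of $(X_t^i,X_\tau^{-i})$ under the initial laws $\tq_0$ and $U$. These functions are smooth for $t>0$, and $\sum_i\mathcal K_i'(\tau)=-I(\tau)$.

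The reverse kernel $\bar W$ of the chain started from $U$ is a product kernel. The chain rule gives
\[
\mathcal K(\sigma)-\mathcal K(\tau)=\E\,\KL(W\|\bar W)=\mathcal C_k+\sum_i\E\,\KL(W^i\|\bar W^i)=\mathcal C_k+\sum_i\big(\mathcal K_i(\sigma)-\mathcal K_i(\tau)\big).
\]
Both laws defining $\mathcal K_i(t)$ are affine in $e^{-t}$, so $\mathcal K_i$ is a convex function of $e^{-t}$. It is also nonincreasing in $t$. Hence
\[
\mathcal K_i(\sigma)-\mathcal K_i(\tau)\ge-(e^h-1)\mathcal K_i'(\tau)\ge-h\mathcal K_i'(\tau),
\]
and therefore
\begin{equation}\label{eq:C}
\mathcal C_k\le\int_{\tau_{k+1}}^{\tau_k}I(t)\,dt-h_kI(\tau_k).
\end{equation}

\emph{Step 4: summation.} The function $I$ is nonincreasing. For the absorbing rate,
\[
I(t)=e^{-t}\sum_i\big[\log(S-1)-H(X_0^i\mid X_t^{-i})\big],
\]
and both factors are nonnegative and nonincreasing. For the uniform rate, identify $[S]^d$ with $\mathbb Z_S^d$. Then
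\[
I(t)=\frac1S\sum_m\KL\big(\tq_t\,\|\,\tq_t(\cdot+m)\big),
\]
where $m$ ranges over vectors with exactly one nonzero entry. Shifts commute with $P_t$, so each summand is nonincreasing by data processing.

The grid satisfies $h_k\ge(1-c)h_{k-1}$ and $h_{N-1}\le c\,\tau_{N-1}$. By monotonicity of $I$,
\[
\sum_{k=1}^{N-1}h_kI(\tau_k)\ge(1-c)\int_{\tau_{N-1}}^TI(t)\,dt,\qquad\int_{\tau_N}^{\tau_{N-1}}I(t)\,dt\le c\int_0^{\tau_{N-1}}I(t)\,dt.
\]
With \eqref{eq:C}, these give $\sum_k\mathcal C_k\le c\int_0^TI(t)\,dt\le c\,\mathcal K(0)\le cd\log S$.

By data processing and the chain rule, $\KL(\tq_\delta\|p_{T-\delta})$ is at most $\KL(\tq_T\|p_0)$ plus the sum over $k$ of the left side of \eqref{eq:step}. Combining \eqref{eq:init}, \eqref{eq:step} and the bound on $\sum_k\mathcal C_k$ proves the lemma. \qed

\end{document}
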